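# Hierarchical Community Decomposition Via Weighted Boundary Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical community decomposition (HCD) organizes a network into nested communities. A parameter λ controls how well each community holds together, and a parameter δ controls whether a level of the hierarchy has been skipped. Kennedy, Morgenstern, Wilfong and Zhang obtain an $(O(\log n),O(1))$-HCD of any $n$-vertex graph by analyzing two nested merging and splitting procedures. We give a shorter proof, with slightly better constants. Each community is divided so as to minimize a weighted sum of boundary capacities, and each of the two conditions follows from one comparison with a competing partition.

We use the δ-condition in the form used by their proof, which counts all edges leaving a group of sub-communities. Their displayed definition counts only the edges that stay in the parent community. We show that the theorem is false under that reading: with polylogarithmic λ, some graphs require $\delta=\Omega(\log n/\log\log n)$. Under that reading our construction gives $\lambda=\delta=4\log n$.

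## 1. INTRODUCTION

Communities in a network often contain smaller communities, as a university contains departments and a department contains research groups. Such a structure is recorded by a tree whose root is the whole network and whose leaves are the individual vertices. Two things can go wrong with this tree. A community may contain a piece whose connections mostly lead elsewhere, in which case it ought to be split. Or several siblings may be tied much more strongly to one another than to anything else, in which case they ought to be merged.

Kennedy, Morgenstern, Wilfong and Zhang [6] call the first defect a *λ-detached* set and the second a *δ-linked* set. Their main result [6, Theorem 5] states that an $n$-vertex graph has a tree with neither defect whenever

$$\lambda\ge 4\log n\qquad\text{and}\qquad \delta\ge\Big(1-\frac{2}{\lambda}\log n\Big)^{-1}.$$

The difficulty is that repairing one defect can create the other. Their proof, which adapts an argument of Räcke [9], follows every merge by a complete recursive splitting of the merged set. It then sums over the history of that recursion to show that the total boundary capacity has decreased.

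We avoid this analysis by changing the quantity being minimized. We charge a part for each edge that leaves it, at a price that grows logarithmically with the size of the part. Splitting off a detached set lowers the price of enough old boundary edges to pay for the new ones. Merging a linked set removes enough boundary edges to pay for the higher price. A suitably chosen cheapest partition therefore has neither defect.

### 1.1 Contribution and Organization

- In Section 2.1 we give the definitions. The term "δ-linked" has one meaning in the displayed definition of [6] and another in the proof there. We keep the name for the meaning used in the proof, and call the displayed notion *locally δ-linked*.

- In Section 2.2 we prove the theorem of [6] for δ-linked sets. Our proof needs only $\lambda>2\log n$, and it lowers the bound on δ by one. It uses no outside result. Like the exact algorithm of [6], it does not give a polynomial-time construction.

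- In Section 3 we examine two examples, neither of which is needed for the proof. The first shows that the product $\lambda(1+\delta)$ we obtain at $\lambda=4\log n$ is optimal within a factor of 8. The second shows that the theorem of [6] is false for locally δ-linked sets, so that statement cannot be proved by any method.

### 1.2 Related Work

*Decompositions for Routing.* The two conditions, and the idea of enforcing them by merging and splitting, go back to Räcke [9]. Polynomial-time constructions of routing hierarchies were given by Bienkowski, Korzeniowski and Räcke [1] and by Harrelson, Hildrum and Rao [5]. Charging a cut to its smaller side, so that nothing is charged more than logarithmically often, is a standard device and appears in [6, Observation 8]. Our prices build this device into the objective.

*Potential Functions.* The closest precedent for our method is the clustering potential of Chuzhoy and Li [3], also used by Chekuri and Chuzhoy [2]. There, an edge between two clusters has a weight that grows logarithmically with the boundary sizes of those clusters, so that splitting along a sparse cut lowers the potential. We borrow this idea, with numbers of vertices in place of boundary sizes. Hajiaghayi [4] recently obtained tree cut sparsifiers of optimal logarithmic quality by minimizing a potential over binary trees. That potential also has a term logarithmic in cluster size, although the guarantee is a different one. Our contribution is to observe that one simple potential yields both HCD conditions directly.

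*Graphs Without Expanding Subgraphs.* Moshkovitz and Shapira [8] use subgraphs of the hypercube and metric embedding arguments to limit what expander decompositions can achieve. Our counterexample is in the same spirit. It applies the familiar averaging over coordinate cuts to a version of the noisy hypercube.

## 2. HIERARCHICAL COMMUNITY DECOMPOSITIONS

### 2.1 (λ, δ)-HCD

Let $G=(V,E)$ be an undirected graph on $n\ge2$ vertices with nonnegative edge weights $w_{xy}$, and put $w_{xy}=0$ for non-edges. Logarithms are to base 2, and the parts of a partition are nonempty. Throughout, $\lambda\ge1$ and $\delta\ge0$.

DEFINITION 1. *For $X,Y\subseteq V$, let*

$$\mathbf{cap}(X,Y)=\sum_{x\in X,\,y\in Y}w_{xy}\qquad\text{and}\qquad\mathbf{out}(X)=\mathbf{cap}(X,V\setminus X).$$

*For disjoint sets $P_1,\dots,P_k$ and $I\subseteq\{1,\dots,k\}$, let*

$$\mathbf{link}(I)=\sum_{i,j\in I,\ i\ne j}\mathbf{cap}(P_i,P_j),$$

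*where the sum is over ordered pairs.*

Put $R=\bigcup_{i\in I}P_i$. An edge leaving one of these $P_i$ either leaves $R$ or enters another of them, so

$$\sum_{i\in I}\mathbf{out}(P_i)=\mathbf{out}(R)+\mathbf{link}(I).\tag{1}$$

DEFINITION 2. *A set $U\subset V'$ with $|U|\le\frac12|V'|$ is* λ-detached *in $V'$ if $\mathbf{out}(U)>0$ and*

$$\mathbf{out}(U)\ge\lambda\,\mathbf{cap}(U,V'\setminus U).$$

*If such a set exists, $V'$ is* λ-detachable.

The requirement $\mathbf{out}(U)>0$ only excludes the case in which the ratio written in [6] is $0/0$.

DEFINITION 3. *Let $P_1,\dots,P_k$ partition $V'$, and let $R=\bigcup_{i\in I}P_i$ satisfy $|R|\le\frac12|V'|$. The set $R$ is* δ-linked *if*

$$\mathbf{link}(I)>\delta\,\mathbf{out}(R),$$

*and it is* locally δ-linked *if $\mathbf{link}(I)>\delta\,\mathbf{cap}(R,V'\setminus R)$.*

The two notions agree when $V'=V$, but not in general. The formula displayed in [6, Definition 3] is the local one. The proof in [6] uses the other: just after its Eqn. 3, it takes the hypothesis that $R$ is δ-linked to mean that $\mathbf{cap}(R,V\setminus R)<\mathbf{link}(I)/\delta$. Theorem 9 below shows that this step cannot be repaired for the local notion.

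DEFINITION 4. *A* (λ, δ)-HCD *of $G$ is a rooted tree with nodes labelled by subsets of $V$. The root has label $V$, the labels of the children of a node partition its label, and:*

*(1) no label is λ-detachable;*

*(2) at each non-leaf node, the partition given by the children has no δ-linked set;*

*(3) each leaf is labelled by a single vertex.*

*A* local (λ, δ)-HCD *is defined in the same way, with "locally δ-linked" in (2).*

### 2.2 Exact Construction of an HCD

THEOREM 5. *Let $\lambda>2\log n$ and $\delta\ge\big(1-\frac2\lambda\log n\big)^{-1}-1$. Then $G$ has a (λ, δ)-HCD in which the label of each child is at most half as large as the label of its parent.*

These hypotheses cover every pair (λ, δ) allowed in [6, Theorem 5]. At $\lambda=4\log n$ they permit $\delta=1$, where [6] requires $\delta\ge2$. The tree is built one community at a time from the following lemma.

LEMMA 6. *Let λ and δ be as in Theorem 5. Every $V'\subseteq V$ with $|V'|\ge2$ has a partition $P_1,\dots,P_k$ such that*

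*(i) every part has at most $\frac12|V'|$ vertices,*

*(ii) no part is λ-detachable, and*

*(iii) no union of parts is δ-linked.*

PROOF OF THEOREM 5. The root label $V$ is not λ-detachable, because $\lambda>1$ and $\mathbf{out}(U)=\mathbf{cap}(U,V\setminus U)$. Apply Lemma 6 to $V$, and then recursively to every part with at least two vertices. By (i) the recursion ends in singletons, while (ii) and (iii) give conditions (1) and (2). □

PROOF OF LEMMA 6. Define the price and the cost

$$f(s)=\frac\lambda2-\log\frac ns,\qquad\qquad\Phi(\mathcal P)=\sum_{P\in\mathcal P}f(|P|)\,\mathbf{out}(P).$$

On $[1,n]$ the function $f$ increases from $f(1)>0$ to $f(n)=\lambda/2$, and halving $s$ lowers $f(s)$ by 1. Some partition of $V'$ satisfies (i), namely the partition into singletons. Among all that do, choose $\mathcal P=\{P_1,\dots,P_k\}$ of minimum cost, breaking ties in favor of more parts.

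*Splitting gives (ii).* Let $P$ be a part, let $U\subset P$ with $0<|U|\le\frac12|P|$, and put $W=P\setminus U$. Replacing $P$ by $U$ and $W$ preserves (i) and adds a part, so it strictly increases the cost. Since $f(|U|)\le f(|P|)-1$ and $f(|W|)\le f(|P|)\le\lambda/2$,

$$\begin{aligned}
0&<f(|U|)\,\mathbf{out}(U)+f(|W|)\,\mathbf{out}(W)-f(|P|)\,\mathbf{out}(P)\\
&\le f(|P|)\,\big(\mathbf{out}(U)+\mathbf{out}(W)-\mathbf{out}(P)\big)-\mathbf{out}(U)\\
&\le\lambda\,\mathbf{cap}(U,W)-\mathbf{out}(U).
\end{aligned}$$

The last step uses Eqn. 1, by which the bracket equals $2\,\mathbf{cap}(U,W)$. Hence $U$ is not λ-detached in $P$.

*Merging gives (iii).* Let $R=\bigcup_{i\in I}P_i$ with $0<|R|\le\frac12|V'|$. Replacing these parts by $R$ preserves (i), so it does not decrease the cost. By Eqn. 1,

$$f(1)\big(\mathbf{out}(R)+\mathbf{link}(I)\big)\le\sum_{i\in I}f(|P_i|)\,\mathbf{out}(P_i)\le f(|R|)\,\mathbf{out}(R)\le f(n)\,\mathbf{out}(R).$$

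Since $f(n)/f(1)=\big(1-\frac2\lambda\log n\big)^{-1}\le1+\delta$, we obtain $\mathbf{link}(I)\le\delta\,\mathbf{out}(R)$. Hence $R$ is not δ-linked. □

This completes the proof of the main theorem. The same tree also serves for the local notion, with δ multiplied by λ.

COROLLARY 7. *Every graph $G$ as above has a local $(4\log n,\,4\log n)$-HCD.*

PROOF. Apply Theorem 5 with $\lambda=4\log n$ and $\delta=1$. Let $V'$ be a label, and let $R$ be a union of labels of its children with $|R|\le\frac12|V'|$. As $R$ is neither 1-linked nor λ-detached,

$$\mathbf{link}(I)\le\mathbf{out}(R)\le\lambda\,\mathbf{cap}(R,V'\setminus R).\qquad\square$$

**Remark.** The proof of Lemma 6 also justifies a local search. Start from singletons, and split off detached sets or merge linked sets in any order. By the two displayed calculations, such a merge strictly lowers Φ, and such a split adds a part without raising Φ. No partition can recur, so the search stops at a partition satisfying (i)–(iii). As in [6], finding a move may require examining exponentially many sets.

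## 3. EXAMPLES

For integers $1\le k<d$, let $G_{d,k}$ have the subsets of $\{1,\dots,d\}$ as its vertices. Two subsets are joined by an edge of weight one when their symmetric difference has exactly $k$ elements. Thus $\log n=d$, and every vertex has degree $D=\binom dk$.

Given an HCD or a local HCD, choose a deepest node whose label $S$ has at least two vertices. Its children are labelled by the singletons of $S$, so every subset of $S$ is a union of children. We call $S$ a *bottom community*.

### 3.1 The Hypercube

PROPOSITION 8. *If $G_{d,1}$ has a (λ, δ)-HCD, then $\lambda(1+\delta)\ge\log n$.*

PROOF. Let $S$ be a bottom community, and choose an element that belongs to some but not all members of $S$. This element divides $S$ into two nonempty classes. Let $R$ be a class with $|R|\le\frac12|S|$. Each vertex of $R$ has at most one neighbor in $S\setminus R$. Since $R$ is neither δ-linked nor λ-detached, Eqn. 1 gives

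$$d\,|R|\le(1+\delta)\,\mathbf{out}(R)\le(1+\delta)\lambda\,\mathbf{cap}(R,S\setminus R)\le(1+\delta)\lambda\,|R|.\qquad\square$$

For comparison, Theorem 5 attains $\lambda(1+\delta)=8\log n$.

### 3.2 A Counterexample for the Local Notion

THEOREM 9. *If $G_{d,k}$ has a local (λ, δ)-HCD, then*

$$1+\delta>\frac d{4k}\,(4\lambda)^{-2/k}.$$

PROOF. Let $S$ be a bottom community, and let $F$ be the set of edges inside $S$. No singleton is λ-detached in $S$, so every vertex of $S$ has more than $D/\lambda$ neighbors in $S$. Hence

$$|F|>\frac{|S|\,D}{2\lambda}.\tag{2}$$

Let $R_i=\{x\in S: i\in x\}$. The map $x\mapsto x\,\triangle\,\{i\}$ is an automorphism of $G_{d,k}$, so we may assume that $|R_i|\le\frac12|S|$ for every $i$. Since $R_i$ is not locally δ-linked,

$$2\,\big|\{xy\in F: i\in x\cap y\}\big|\le\delta\,\big|\{xy\in F: i\in x\,\triangle\,y\}\big|.$$

Summing over $i$ gives $\sum_{xy\in F}|x\cap y|\le\frac12\delta k|F|$. Therefore at least half of the edges in $F$ satisfy $|x\cap y|\le\delta k$. Call these edges *low*.

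Name the ends of each low edge so that $|x|\ge|y|$. Then $|x|\le(1+\delta)k$, and the $k$-element set $K=x\,\triangle\,y$ has at least $k/2$ elements in $x$.

We now count the possible sets $K$ for a fixed $x$ with $|x|\le(1+\delta)k$. Draw $k$ elements of $\{1,\dots,d\}$ uniformly without replacement. Any $\lceil k/2\rceil$ specified draws all land in $x$ with probability at most $(|x|/d)^{k/2}$, and there are at most $2^k$ ways to specify them. So there are at most $D\,(4(1+\delta)k/d)^{k/2}$ choices of $K$. Summing over $x\in S$ and using Eqn. 2,

$$\frac{|S|\,D}{4\lambda}<\frac{|F|}2\le|S|\,D\left(\frac{4(1+\delta)k}{d}\right)^{k/2}.$$

Rearranging gives the theorem. □

When $2\log(4\lambda)\le k<d$, the bound implies $1+\delta>d/(8k)$. If λ is at most a fixed power of $\log n$ and $d$ is large, the choice $k=\lceil2\log(4\lambda)\rceil$ gives

$$\delta=\Omega(\log n/\log\log n).$$

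For a concrete instance, take $d=2048$, $k=31$ and $\lambda=4\log n=2^{13}$. Every local HCD of $G_{d,k}$ with this λ has $\delta>7$, whereas [6, Theorem 5], read with the displayed definition, promises $\delta=2$. Summing over unordered pairs in $\mathbf{link}(I)$ would only halve our bound, so the counterexample survives under that convention too.

## 4. CONCLUSION

With linked sets understood as in the proof of [6], an $(O(\log n),O(1))$-HCD is obtained by giving each community a partition of least weighted boundary into parts of at most half its size. One comparison with a split and one with a merge verify the two conditions. For the local notion a constant δ is impossible in general. There, with $\lambda=4\log n$, the best worst-case δ lies between $\Omega(\log n/\log\log n)$ and $4\log n$, and we leave this gap open.

## 5. REFERENCES

[1] M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proc. 15th SPAA*, 2003.

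[2] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63(5), 2016. arXiv:1305.6577.

[3] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. In *Proc. 53rd FOCS*, 2012. arXiv:1208.1272.

[4] M. Hajiaghayi. One tree for all cuts: Tight bounds and polynomial-time constructions. arXiv:2612.47002.

[5] C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. 15th SPAA*, 2003.

[6] W. S. Kennedy, J. Morgenstern, G. Wilfong, and L. Zhang. Hierarchical community decomposition via oblivious routing techniques. In *Proc. 1st ACM Conference on Online Social Networks*, 2013.

[7] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979. (General background; not used in the proofs.)

[8] G. Moshkovitz and A. Shapira. Decomposing a graph into expanding subgraphs. arXiv:1502.00409, 2015.

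[9] H. Räcke. Minimizing congestion in general networks. In *Proc. 43rd FOCS*, pages 43–52, 2002.
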